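# A short exact dynamic program for discrete lot streaming in a two-machine flow shop

Claude

*Autonomous unpublished manuscript*

**Abstract** A lot of $n$ identical items has to be split into consistent sublots of integer size, so as to minimize total flow time in a two-machine flow shop with attached setup times. Alfieri, Zhou, Scatamacchia and van de Velde (2021) showed that this problem can be solved in $O(n^6)$ time and $O(n^5)$ space, counting arithmetic operations at unit cost. We give a short, self-contained proof of their result. One change of variable turns the problem into a shortest path problem, which a single recursion solves in $O(n^5)$ time and $O(n^4)$ space. The proof needs neither pivotal sublots nor a decomposition of the schedule into blocks.

**Keywords** Lot streaming · Flow shop · Attached setups · Total flow time · Dynamic programming

**Mathematics Subject Classification** 90B35 · 90C39

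## 1 Introduction

In lot streaming, a production lot moves through a shop in several sublots, so that successive machines can work on it at the same time. Small sublots reach the next machine early, but each sublot requires its own setups. Both the number of sublots and their sizes must therefore be chosen.

For two machines with attached setups and consistent integer sublot sizes, Alfieri et al. (2012) minimize the makespan of $n$ items in $O(n^3)$ time. The total flow time objective is studied by Bukchin et al. (2002), who allow fractional sizes. For integer sizes, Alfieri et al. (2021, Sect. 3.1) give an exact algorithm that takes $O(n^6)$ time and $O(n^5)$ space. Their states have five indices and keep track of a *pivotal* sublot, which determines the completion time on the second machine. This is the result that we reprove. The heuristics and Lagrangian bounds in their paper are separate contributions and are not treated here.

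Hwang et al. (2012) consider the closely related problem of batching a fixed job sequence on two machines with machine-dependent setups. According to their abstract, on which our description rests, they minimize total completion time in $O(n^5)$ time by means of optimal schedule blocks. We therefore do not claim the exponent five as new.

Our contribution is a simpler argument. We subtract an explicit term from each completion time on the second machine and call the remainder the *offset*. Appending a sublot updates the offset by taking one maximum and adding a constant. This formula gives both the recursion and the bound on the number of states.

The ingredients have precedents. The offset is a shifted form of the running maximum by which Johnson (1954) expresses idle time on the second machine. It is also a shift of the lag between the machines, which Akkan and Karabati (2004) and Detienne et al. (2016) use in network models for job sequencing. Charging a setup to all the items that it delays is standard in single-machine batching (Coffman et al. 1990; Albers and Brucker 1993). Confining the relevant times to a small explicit set is a device used by Baptiste (2000) and Hertrich et al. (2020).

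Section 2 states the problem and introduces the offset. Section 3 presents the algorithm, two by-products and a comparison with the earlier approaches. Section 4 concludes.

## 2 Problem description and a change of variable

The $n$ items are divided into sublots of positive integer sizes $x_1,\ldots,x_b$, where $b$ is also a decision variable. Each sublot visits machine $M_1$ and then machine $M_2$. Sizes are *consistent*: the $i$th sublot has size $x_i$ on both machines.

A machine handles one sublot at a time. A sublot of size $x$ occupies $M_h$ for $s_h+xp_h$ time units, where the setup times $s_1,s_2$ and the processing times $p_1,p_2$ are arbitrary nonnegative reals. The items of a sublot leave a machine together. Setups are *attached*, so the setup on $M_2$ cannot begin until the sublot has left $M_1$. If $C_{hi}$ denotes the completion time of sublot $i$ on $M_h$, the objective is to minimize the total flow time $\sum_{i=1}^b x_iC_{2i}$.

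We describe a solution by its *cut points* $0=j_0<j_1<\cdots<j_b=n$, where $j_i=x_1+\cdots+x_i$. Let $P_h(j)=jp_h$ be the processing time of the first $j$ items on $M_h$. For given cut points, starting every operation as early as possible minimizes all completion times. Hence we may take $C_{1i}=is_1+P_1(j_i)$ and

$$
C_{2i}=\max\{C_{2,i-1},\ is_1+P_1(j_i)\}+s_2+P_2(j_i)-P_2(j_{i-1}). \tag{1}
$$

We start (1) with $C_{2,0}=s_1$. This changes nothing, since no sublot reaches $M_2$ before time $s_1$.

Put $\delta=s_2-s_1$, and define the *offsets* $z_0,\ldots,z_b$ by

$$
C_{2i}=(i+1)s_1+P_2(j_i)+z_i. \tag{2}
$$

In particular, $z_0=0$.

**Lemma 1** *For every sequence of cut points,*

$$
z_i=\max\{z_{i-1},\ P_1(j_i)-P_2(j_{i-1})\}+\delta \qquad (i=1,\ldots,b), \tag{3}
$$

*and the total flow time equals*

$$
\sum_{i=1}^b\Big[(n-j_{i-1})s_1+(j_i-j_{i-1})\big(s_1+P_2(j_i)+z_i\big)\Big]. \tag{4}
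$$

*Proof* Substituting $C_{2,i-1}=is_1+P_2(j_{i-1})+z_{i-1}$ into (1) gives

$$
C_{2i}=is_1+s_2+P_2(j_i)+\max\{z_{i-1},\ P_1(j_i)-P_2(j_{i-1})\},
$$

and comparison with (2) yields (3). To obtain (4), multiply (2) by $x_i=j_i-j_{i-1}$, sum over $i$, and use

$$
\sum_{i=1}^b i\,x_i=\sum_{i=1}^b(x_i+\cdots+x_b)=\sum_{i=1}^b(n-j_{i-1}). \qquad\square
$$

## 3 Dynamic programming algorithm

We derive the algorithm in Sect. 3.1, which completes the proof of the main result. As in Alfieri et al. (2021), time counts arithmetic operations and comparisons, and space counts stored numbers.

### 3.1 An exact recursion

A *state* is a pair $(j,z)$ with $j\in\{0,\ldots,n\}$ and $z$ in the set

$$
Z_j=\big\{P_1(v)-P_2(u)+r\delta:\ u,v,r\in\{0,\ldots,j\}\big\}.
$$

Following (3), we let the choice of the next cut point $k>j$ lead from $(j,z)$ to $(k,z')$, where

$$
z'=\max\{z,\ P_1(k)-P_2(j)\}+\delta. \tag{5}
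$$

This is again a state. Indeed, if $z$ is represented by the triple $(u,v,r)$, then $z'$ is represented by $(u,v,r+1)$ or by $(j,k,1)$, according to which term attains the maximum. In a tie, either triple will do.

The initialization is $F(n,z)=0$ for all $z\in Z_n$. For $j=n-1,\ldots,0$ and $z\in Z_j$, the recursion is

$$
F(j,z)=\min_{j<k\le n}\Big\{(n-j)s_1+(k-j)\big(s_1+P_2(k)+z'\big)+F(k,z')\Big\}, \tag{6}
$$

with $z'$ given by (5).

**Theorem 1** *For the two-machine problem of Sect. 2, with any $n\ge1$ and any $s_1,s_2,p_1,p_2\ge0$, the minimum total flow time is $F(0,0)$. An optimal number of sublots and their sizes can be found in $O(n^5)$ time and $O(n^4)$ space.*

*Proof* Regard each transition (5) as an arc whose length is the sum of the first two terms in (6). The resulting network is acyclic. By backward induction on $j$, the value $F(j,z)$ is the length of a shortest path from $(j,z)$ to a state with first coordinate $n$.

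Such paths from $(0,0)$ correspond one-to-one to sequences of cut points. By (3), the path of a sequence visits the states $(j_i,z_i)$. By (4), its length is the total flow time of that sequence. Thus $F(0,0)$ is the optimum, and following the minimizers in (6) from $(0,0)$ gives optimal cut points.

Store $F$ in an array indexed by $(j,u,v,r)$; a value $z$ with several representations is simply handled several times. The array has at most $(n+1)^4$ entries, each a minimum of at most $n$ terms. Each term takes constant time, because the triple of $z'$ is given explicitly after (5). $\square$

The bounds are polynomial in $n$. Like those of Alfieri et al. (2021), they are not polynomial in the length of an input that gives $n$ in binary.

### 3.2 Two by-products

With integer data, the offset itself can serve as the array index.

**Corollary 1** *If $s_1,s_2,p_1,p_2$ are integers in $[0,L]$, where $L\ge1$, the problem can be solved in $O(n^3L)$ time and $O(n^2L)$ space.*

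*Proof* Replace $Z_j$ by the set of integers in $[-2jL,2jL]$. Transitions still lead to states, since $z'$ is an integer and

$$
-2kL\le -2jL-L\le z'\le\max\{2jL,kL\}+L\le 2kL .
$$

There are now $O(n^2L)$ states, each with at most $n$ transitions. $\square$

The proof of Theorem 1 also does not require the items to be identical.

**Corollary 2** *Theorem 1 remains true for items with individual nonnegative processing times that follow one prescribed order on both machines, with consistent sublots and attached setups.*

*Proof* Let $P_h(j)$ be the total processing time of the first $j$ items on $M_h$, tabulated in $O(n)$ time. Equation (1) still holds, and neither Lemma 1 nor Sect. 3.1 uses the linearity of $P_h$. $\square$

### 3.3 Comparison with the earlier approaches

Alfieri et al. (2021) define a state as a class of partial schedules with six properties, one of which fixes the pivotal sublot. They derive the ranges of the five indices and the completion times in each class. They then determine the possible predecessors of a state, according to whether or not the pivotal sublot changes. This gives two recursions, each with its own feasibility test and operation count.

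Recursion (6) needs only the successors of a state, and the single formula (5) supplies them. Every transition is allowed and every table entry is finite. Along an actual schedule, the triple $(u,v,r)$ carries information similar to that of the pivotal sublot. The proof, however, uses it only as an address and never asks which schedules, if any, realize it. The factor $n$ is saved because (3) and (4) do not require the number of sublots already formed to be remembered.

In contrast to the approach of Hwang et al. (2012), no blocks have to be defined, optimized or joined. By Corollary 2, this remains so for a fixed sequence of different items.

## 4 Conclusions

Exact minimization of total flow time for two-machine lot streaming with consistent integer sublots and attached setups follows from the substitution (2) and a shortest path computation. The argument recovers the result of Alfieri et al. (2021) for all nonnegative data, with time and space bounds smaller by a factor of $n$. It does not settle whether the optimal value can be computed in time polynomial in the binary length of the input.
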